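# A SHORT PROOF OF ROCKAFELLAR'S THEOREM ON STABILITY AND DUALITY

Claude

*Autonomous unpublished manuscript*

**Rockafellar showed that a convex program of Fenchel's type, posed in paired locally convex spaces, is stably set exactly when the dual program has the same value and attains it. This paper proves that theorem and its dual, in their original generality, from the definitions and Zorn's lemma. No separation, extension or subdifferentiability theorem is quoted. The idea is to let the multiplier be a convex function at first. Stability supplies such a multiplier by an explicit formula, and the midpoint inequality shows that a minimal one is linear.**

Suppose that f is a proper convex function on a real vector space E, that g is a proper concave function on a second space F, and that A maps E linearly into F. Rockafellar [6] studied the programs

(P)  minimize $f(x)-g(Ax)$ over $x\in E$,

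(P\*)  maximize $g^*(y^*)-f^*(A^*y^*)$ over $y^*\in F^*$.

His main result [6, Theorem 3] says that, in paired locally convex spaces, inf (P) = max (P\*) if and only if (P) is stably set. Stability means, roughly, that (P) is consistent and its value cannot fall at an unbounded rate when g is translated.

The proof in [6] shows that the value of the translated program is a convex function of the translation. It then quotes the criterion for such a function to have a subgradient, and the difficulty lies in that criterion. The geometric alternative, used by Gale [2] for his related condition of bounded steepness, passes to $F\oplus R$, invokes a separation theorem, and rules out a vertical hyperplane.

The shortest complete route known to us goes through Simons' Hahn–Banach–Lagrange theorem [8], in the direct form of [9, Theorem 4]. After the reductions in §§ 3 and 4 below, and in their notation, it has two stages. First one shows that

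$$T(z)=\inf_{u\in Z,\ \lambda>0}\{\lambda c(u)+p(z+\lambda Bu)\}$$

is finite and sublinear. Then one finds a linear minorant of T by the Hahn–Banach theorem. In König's proof of that theorem [3], one takes a minimal sublinear $S\le T$ and shows that a second infimum, $\inf_{\lambda\ge0}\{S(z+\lambda w)-\lambda S(w)\}$, is again finite and sublinear.

Our simplification is to give up sublinearity, which is the only reason for the parameter $\lambda$ at either stage. At the first stage we can then put $\lambda=1$, leaving an ordinary partial infimum of a convex function. At the second stage no infimum is needed at all. The comparison function is $2k((z+w)/2)-k(w)$, which is visibly finite and convex whenever k is. Both verifications of sublinearity disappear, and nothing takes their place.

Several ingredients are borrowed. Lemma 1 is a classical form of the Hahn–Banach theorem; see [10, Lemma 4.1 and Remark 4.2] for derivations through sublinear functionals. The plan of proving that a minimal function is linear comes from König [3], and it has an abstract counterpart in the theory of Rodé [7], [4]. The notation Z, B follows [9]. Lemma 3 is the familiar link between stability and exact penalties (cf. [1], [2]), and (5.2) is a Lipschitz envelope of the Hausdorff–McShane kind [5]. What we contribute is the midpoint argument in § 2, for which we know no earlier source, and the shorter proof that results.

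The proof occupies §§ 2–5. In § 6, which is not needed for it, we verify the two standard criteria for stability.

**2. Minimal convex functions.** This section involves no topology.

LEMMA 1. *If $\varphi$ is a finite convex function on a real vector space F and $\varphi(0)=0$, then there is a linear function $k\le\varphi$ on F.*

*Proof.* Consider the finite convex functions $k\le\varphi$ with $k(0)=0$, ordered pointwise. Each satisfies $k(z)\ge-k(-z)\ge-\varphi(-z)$, so the infimum of a nonempty chain of them is finite. That infimum is convex, since its values at any two points can be approximated by a single member of the chain. By Zorn's lemma the family has a minimal member k.

For $w\in F$ put

$$k_w(z)=2k\Big(\frac{z+w}{2}\Big)-k(w).$$

This function is convex, and $k_w\le k$ by the midpoint inequality. By minimality, $k_w=k$ whenever $k_w(0)=0$. This applies to $w=0$, so $k_0=k$. It then applies to every w, because $k_w(0)=k_0(w)-k(w)=0$. Consequently

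$$k(z+w)=k_0(z+w)=k_w(z)+k(w)=k(z)+k(w).$$

In particular $k(z)=-k(-z)$, so k is concave as well as convex. Being affine and zero at the origin, it is linear.

**3. The two programs.** We adopt the setting of [6]. The real spaces $E,E^*$ are in duality, and so are $F,F^*$. Each carries a locally convex Hausdorff topology whose continuous linear functionals are the elements of its partner. The map $A:E\to F$ is linear and continuous, with adjoint $A^*$. The proper convex functions $f,f^*$ and the proper concave functions $g,g^*$ are related by

$$f^*(x^*)=\sup_x\{\langle x,x^*\rangle-f(x)\},\qquad g^*(y^*)=\inf_y\{\langle y,y^*\rangle-g(y)\},\tag{3.1}$$

$$f(x)=\sup_{x^*}\{\langle x,x^*\rangle-f^*(x^*)\},\qquad g(y)=\inf_{y^*}\{\langle y,y^*\rangle-g^*(y^*)\}.\tag{3.2}$$

As in [6], "max" and "min" mean that the extremum is attained, even if it is infinite.

Let C and D be the nonempty convex sets on which f and g are finite. Put $Z=C\times D$, and for $u=(x,y)$ write

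$$Bu=Ax-y,\qquad c(u)=f(x)-g(y).$$

Then B is linear, c is finite and convex on Z, and inf (P) is the infimum of $c(u)$ over the $u\in Z$ with $Bu=0$.

LEMMA 2. *For every $y^*\in F^*$,*

$$g^*(y^*)-f^*(A^*y^*)=\inf_{u\in Z}\{c(u)-\langle Bu,y^*\rangle\}.\tag{3.3}$$

*This quantity is never $+\infty$, and it does not exceed* inf (P).

*Proof.* The expression in braces is the sum of $\langle y,y^*\rangle-g(y)$ and $f(x)-\langle x,A^*y^*\rangle$. Minimizing these separately gives (3.3), by (3.1). The infimum is not $+\infty$, because Z is nonempty. Restricting it to $Bu=0$ gives the last assertion.

**4. Stability.** Translating g by $z\in F$ changes the value of (P) to

$$h(z)=\inf_x\{f(x)-g(Ax-z)\}=\inf\{c(u)\mid u\in Z,\ Bu=z\}.$$

When $h(0)=\inf(\mathrm P)$ is finite, put

$$d(z)=\limsup_{\varepsilon\downarrow0}\,[h(\varepsilon z)-h(0)]/\varepsilon .$$

This is the directional derivative of [6]. We write an upper limit only so as not to rely on the existence of the limit. A change of variable shows that $d(tz)=t\,d(z)$ for $t>0$.

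The program (P) is *stably set* if $h(0)=-\infty$, or if $h(0)$ is finite and d is bounded below on some neighborhood of 0. Subtracting a constant from f lowers h and (3.3) by that constant and leaves d unchanged. A finite value of inf (P) may therefore be taken to be 0.

LEMMA 3. *If* (P) *is stably set and* inf (P) = 0, *then there is a continuous seminorm p on F such that*

$$c(u)+p(Bu)\ge0\quad\text{for all }u\in Z.\tag{4.1}$$

*Proof.* By local convexity, there are a continuous seminorm q and a number $m>0$ such that $d\ge-m$ wherever $q\le1$. For $t>q(z)$ we get $d(z)=t\,d(z/t)\ge-mt$. Thus $d\ge-p$, where $p=mq$.

If $u,v\in Z$, $Bv=0$ and $0<\varepsilon<1$, then

$$h(\varepsilon Bu)\le c(\varepsilon u+(1-\varepsilon)v)\le\varepsilon c(u)+(1-\varepsilon)c(v).$$

The infimum of $c(v)$ over such v is 0, so $h(\varepsilon Bu)\le\varepsilon c(u)$. Hence $c(u)\ge d(Bu)\ge-p(Bu)$.

**5. The duality theorem.** We come to the result of [6, Theorem 3].

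THEOREM 1 (Rockafellar). *In the setting of § 3,* (P) *is stably set if and only if* inf (P) = max (P\*). *Likewise,* (P\*) *is stably set if and only if* min (P) = sup (P\*).

*Proof.* Consider the first equivalence. By Lemma 2, both conditions fail if inf (P) $=+\infty$, and both hold if inf (P) $=-\infty$. So let inf (P) = 0. Again by Lemma 2, the equation inf (P) = max (P\*) then means that some $y^*\in F^*$ satisfies

$$\langle Bu,y^*\rangle\le c(u)\quad\text{for all }u\in Z.\tag{5.1}$$

If (5.1) holds, then $h(z)\ge\langle z,y^*\rangle$ for all z, and hence $d(z)\ge\langle z,y^*\rangle$. The right side is bounded below near 0, so (P) is stably set.

Conversely, let (P) be stably set. Take p from Lemma 3 and define

$$\varphi(z)=\inf_{u\in Z}\{c(u)+p(z-Bu)\}.\tag{5.2}$$

By (4.1), the expression in braces is at least $p(z-Bu)-p(Bu)\ge-p(z)$. Restricting to $Bu=0$ gives $\varphi(z)\le p(z)$. Thus $\varphi$ is finite and $\varphi(0)=0$. It is convex, because the expression in braces is convex in $(u,z)$ jointly.

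Lemma 1 now provides a linear $k\le\varphi$. Since $k\le p$, it is continuous, so $k=\langle\cdot,y^*\rangle$ for some $y^*\in F^*$. Finally $k(Bu)\le\varphi(Bu)\le c(u)$, which is (5.1).

The second equivalence follows by the symmetry noted in [6, § 3]. Stability of (P\*) means stability of the program of type (P) with data $-g^*,-f^*,A^*$ in place of $f,g,A$. That program has the value $-\sup(\mathrm P^*)$. By (3.2), the maximand of its dual at $x\in E$ is $g(-Ax)-f(-x)$, the negative of the minimand of (P) at $-x$. The first equivalence, applied to that program, is therefore the second one.

Formulas (3.2) entered only in the last paragraph. The first equivalence thus holds for all proper convex f and proper concave g, semi-continuous or not.

The next statement contains Theorems 4 and 5 of [6].

COROLLARY. *The following are equivalent:*

(a) min (P) = max (P\*);

(b) *both programs are stably set;*

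(c) (P) *is stably set and its infimum is attained;*

(d) (P\*) *is stably set and its supremum is attained.*

*When they hold, the common value is finite.*

*Proof.* Theorem 1 turns each of (b), (c), (d) into (a). The value is finite because the minimand is never $-\infty$ and the maximand is never $+\infty$.

**6. Criteria for stability.** Theorem 1 is usually applied through the stability assertions of [6, Theorems 1 and 2]. The proof of the second is completed there by a reference to other work. One direct argument gives both. We write "ri" for relative interior.

THEOREM 2. *The program* (P) *is stably set, and hence* inf (P) = max (P\*), *in each of the following cases:*

(a) *g is finite and continuous at $Ax_0$ for some $x_0\in C$;*

(b) *E and F are finite-dimensional, and $Ax_0\in\operatorname{ri}D$ for some $x_0\in\operatorname{ri}C$.*

*Proof.* In both cases inf (P) $<+\infty$, and there is nothing to prove if it is $-\infty$. Assume that it is 0. We first find a subspace $L\supseteq B(Z)$, a neighborhood U of 0 in F, and a number m, such that

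$$U\cap L\subseteq\{Bv\mid v\in Z,\ c(v)\le m\}.\tag{6.1}$$

In case (a), take $L=F$. The point $v=(x_0,Ax_0-z)$ satisfies $Bv=z$, and for z near 0 it lies in Z with $c(v)$ bounded above.

In case (b), put $u_0=(x_0,Ax_0)$, write the affine hull of Z as $u_0+V$, and take $L=B(V)$. This contains $B(Z)$, since $Bu_0=0$. By hypothesis there is a cube Q about 0 in V with $u_0+Q\subseteq Z$. On $u_0+Q$ the convex function c is at most its largest value m at a vertex. The image $B(u_0+Q)=B(Q)$ is a neighborhood of 0 in L, because a linear surjection between finite-dimensional spaces is open. This gives (6.1).

Now let $z\in-U$. If $z\notin L$, then $h(\varepsilon z)=+\infty$ for all $\varepsilon>0$. If $z\in L$, choose $v\in Z$ with $Bv=-z$ and $c(v)\le m$. For any $u\in Z$ with $Bu=\varepsilon z$, the point $(u+\varepsilon v)/(1+\varepsilon)$ lies in Z and in the kernel of B, so c is nonnegative there. By convexity, $c(u)\ge-\varepsilon c(v)\ge-\varepsilon m$. In either event $h(\varepsilon z)\ge-\varepsilon m$, and therefore $d\ge-m$ on $-U$.
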